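# Distribution-free optimality of ridge reconstruction extends to stronger norms only through Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kraus and Stefanucci (2020) showed that ridge reconstruction of a partially observed curve converges to the optimal linear reconstruction, pointwise and in $L^2$, given fourth moments and a coverage condition on pairs of points. Under the same assumptions, we determine the norms to which this can be extended. Suppose that on the missing interval the curves have square integrable norm in a Banach space $B$ of continuous functions. Let the error be measured in a Banach space $F$ between $B$ and $L^2$ whose norm is lower semicontinuous on $L^2$. We prove that a method converging in probability for all such distributions exists if and only if a Hilbert space lies between $B$ and $F$. If one does, ridge reconstruction followed by penalized smoothing is such a method. If none does, every method that converges in $L^2$ for all these distributions has unbounded error in $F$ for some bounded curves that admit perfect linear reconstruction. For the supremum norm, the admissible Hölder orders are exactly those above $1/2$.

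**Key words and phrases:** Factorization through a Hilbert space; functional data; lower bound; partial observation; ridge regularization; uniform consistency.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent, identically distributed continuous curves on a compact interval $\mathcal I$. They have mean zero, a continuous covariance function $\rho$ and $\mathbb E\|X\|^4<\infty$, where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The training curve $X_i$ is seen only on a finite union of intervals $O_i$. These sets are independent of each other and of the curves. The new curve $X$ is missing on an interval $M$, scaled to have closure $[0,1]$, and is observed on $O=\mathcal I\setminus M$, which has positive length. The task is to predict $X_M$ from $X_O$.

Write $\mathscr R_{OO}$ and $\mathscr R_{MO}$ for the blocks of the covariance operator, and $\lambda_j,\varphi_j$ for the positive eigenvalues and the corresponding eigenfunctions of $\mathscr R_{OO}$. The optimal linear reconstruction of Kneip and Liebl (2020) is the random element of $L^2(M)$ given by

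$$\tilde X_M=\sum_j\xi_jm_j,\qquad \xi_j=\lambda_j^{-1/2}\langle X_O,\varphi_j\rangle,\qquad m_j=\mathbb E(\xi_jX_M).\tag{1}$$

Equivalently, each $\langle\tilde X_M,y\rangle$ is the orthogonal projection of $\langle X_M,y\rangle$ onto the closed span $\mathcal L$ of the variables $\langle X_O,x\rangle$, $x\in L^2(O)$. Kraus (2015) introduced the ridge reconstruction

$$\hat X_M^{(\alpha)}=\hat{\mathscr R}_{MO}(\hat{\mathscr R}_{OO}+\alpha)^{-1}X_O,\tag{2}$$

with the covariance estimated from pairwise complete observations. Kraus and Stefanucci (2020) showed that it converges to $\tilde X_M$ at each point and in $L^2(M)$ if $\alpha_n\to0$ and $n\alpha_n^3\to\infty$. Their theorem places no condition on the eigenvalues or on the optimal operator.

Convergence in $L^2$ says little about the shape of a reconstructed trajectory. Maxima and simultaneous prediction bands call for the supremum norm, and the adjustments discussed at the end of Section 2 of Kraus and Stefanucci (2020) aim at continuous trajectories. The available results in this direction need much more structure. Kneip and Liebl (2020) work with twice differentiable curves. Ofner and Hörmann (2024) obtain uniform rates in a factor model whose standardized scores have exponential-type tails. We ask how far the norm can be strengthened when, beyond the assumptions of the $L^2$ theorem, only regularity of the paths is assumed.

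The answer is an exact criterion, which applies to all methods: a Hilbert space must fit between the space containing the curves and the space in which the error is measured. For the supremum norm and a concave modulus of continuity $\omega$, the criterion reads $\int_0^1\omega(r)r^{-3/2}dr<\infty$. For curves that are merely continuous, it rules out every lower semicontinuous shift-invariant norm strictly stronger than that of $L^2$.

Best linear prediction in Hilbert spaces is studied by Klebanov et al. (2021). Auxiliary Hilbert spaces have been used to prove consistency of predictors in Banach norms, for example by Ruiz-Medina and Álvarez-Liébana (2019). Our main contribution is the converse, that no method can do without such a space. Its proof uses the factorization criterion of Lindenstrauss and Pełczyński (1968) and Kwapień (1972). The analytic question of when a reproducing kernel Hilbert space lies between two function spaces was studied by Schölpple and Steinwart (2024). They relate it to factorization and settle it for several smoothness scales, apart from limiting cases.

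Section 2 proves the criterion. Section 3 evaluates it for concrete norms and treats the unmodified estimator (2) in the supremum norm. Section 4 gives three explicit examples.

## 2 Main result

Let $O_i(t)$ be the indicator of $t\in O_i$ and put $N(s,t)=\sum_{i\le n}O_i(s)O_i(t)$. The kernel $\hat\rho(s,t)$ of $\hat{\mathscr R}$ is the empirical covariance, with divisor $N(s,t)$, of the pairs $(X_i(s),X_i(t))$ with $s,t\in O_i$. It is zero if there are no such pairs. As in Kraus and Stefanucci (2020), the coverage condition is that for some $\delta>0$

$$\sup_{s,t\in\mathcal I}P\{N(s,t)\le n\delta\}=O(n^{-2}).\tag{3}$$

It implies $\mathbb E\|\hat{\mathscr R}-\mathscr R\|_{\rm HS}^2=O(n^{-1})$ in the Hilbert–Schmidt norm (Kraus, 2015, Proposition 1). Since $\hat{\mathscr R}_{OO}$ can have negative eigenvalues, we control the inverse in (2) only with probability tending to one, and we work with convergence in probability. We set $\hat X_M^{(\alpha)}=0$ when the inverse does not exist.

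Write $\hookrightarrow$ for a continuous inclusion. Throughout, $B$ and $F$ are real Banach spaces with

$$B\hookrightarrow C[0,1],\qquad B\hookrightarrow F\hookrightarrow L^2(M).$$

We assume that $\|\cdot\|_F$, set to $\infty$ outside $F$, is lower semicontinuous on $L^2(M)$. This holds, for instance, for $F=L^q(M)$ with $2\le q\le\infty$. A Hilbert space $H$ is *intermediate* if $B\hookrightarrow H\hookrightarrow F$. For such a space define the smoother

$$\mathscr S_\alpha y=\arg\min_{h\in H}\{\|y-h\|^2+\alpha\|h\|_H^2\},\qquad y\in L^2(M).$$

Let $\mathcal P(B)$ be the class of laws as in Section 1 such that $\|X_M\|_B\le L$ for a random variable $L$ with $\mathbb EL^2<\infty$. The lower bounds use a much smaller class $\mathcal P_0(B)$. In it, $\|X_M\|_B\le1$, and $X_O$ is infinitely differentiable with each derivative bounded by a constant.

A *method* is a sequence $\hat X_n$ of measurable $L^2(M)$-valued functions of the $n$ training fragments, of $X_O$ and of an independent randomization. It need not be linear in $X_O$. We call it *$F$-optimal* at a law if $\|\hat X_n-\tilde X_M\|_F\to0$ in probability.

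**Theorem 1.** *Let $B$ and $F$ be as above and assume (3). A method that is $F$-optimal at every law in $\mathcal P(B)$ exists if and only if there is an intermediate Hilbert space. More precisely, the following holds.*

*(a) Let $H$ be intermediate, $\alpha_n\to0$ and $n\alpha_n^3\to\infty$. Under every law in $\mathcal P(B)$, $\tilde X_M\in H$ almost surely and $\mathscr S_{\alpha_n}\hat X_M^{(\alpha_n)}$ is $F$-optimal.*

*(b) If there is no intermediate Hilbert space, then $\tilde X_M\notin F$ almost surely under some law in $\mathcal P_0(B)$. Every method that is $L^2$-optimal at this law satisfies $\|\hat X_n-X_M\|_F\to\infty$ in probability.*

*(c) Suppose there is no intermediate Hilbert space. Consider a method that is $L^2$-optimal at each law in $\mathcal P_0(B)$ under which $\tilde X_M$ takes finitely many values, all in $B$. Then there are a law in $\mathcal P_0(B)$ and integers $n_1<n_2<\cdots$ such that, almost surely,*

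$$\tilde X_M=X_M\qquad\text{and}\qquad\|\hat X_{n_k}-X_M\|_F\to\infty.$$

*Parts (b) and (c) remain true if the method is given the complete training curves.*

*Proof.* The equivalence follows from (a) and (c), because $F$-optimality implies $L^2$-optimality. The letter $C$ denotes a constant that may change between occurrences.

**Step 1: proof of (a).** The inclusion $\mathscr T:H\to L^2(M)$ is injective, so $\mathscr T^*$ has dense range and $H$ is separable. The identity $\langle X_M,\mathscr T^*y\rangle_H=\langle X_M,y\rangle$ shows that $X_M$ is a random element of $H$. The $\xi_j$ are orthonormal, so Bessel's inequality gives

$$\sum_j\|m_j\|_H^2\le\mathbb E\|X_M\|_H^2<\infty.$$

Hence (1) converges in mean square in $H$.

Put $\mathscr A^{(\alpha)}=\mathscr R_{MO}(\mathscr R_{OO}+\alpha)^{-1}$ and $\tilde X_M^{(\alpha)}=\mathscr A^{(\alpha)}X_O$. We have $\mathscr R_{MO}\varphi_j=\lambda_j^{1/2}m_j$, and $\mathscr R_{MO}$ vanishes on the null space of $\mathscr R_{OO}$. Therefore

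$$\mathscr A^{(\alpha)}x=\sum_j\frac{\lambda_j^{1/2}}{\lambda_j+\alpha}\langle x,\varphi_j\rangle m_j,\qquad\|\mathscr A^{(\alpha)}x\|_H\le C\alpha^{-1/2}\|x\|.\tag{4}$$

The dominated convergence argument of Kraus and Stefanucci (2020) now applies in $H$. As $\alpha\to0$,

$$\mathbb E\|\tilde X_M^{(\alpha)}-\tilde X_M\|_H^2=\sum_j\Big(\frac{\alpha}{\lambda_j+\alpha}\Big)^2\|m_j\|_H^2\to0.\tag{5}$$

For the estimation error, write $\alpha=\alpha_n$ and $\Delta=\hat{\mathscr R}-\mathscr R$. With probability tending to one, $\|\Delta\|_{\rm HS}\le\alpha/2$. On this event

$$(\hat{\mathscr R}_{OO}+\alpha)^{-1}=\{1+(\mathscr R_{OO}+\alpha)^{-1}\Delta_{OO}\}^{-1}(\mathscr R_{OO}+\alpha)^{-1},$$

and the first factor has operator norm at most 2. Thus $(\hat{\mathscr R}_{OO}+\alpha)^{-1}$ has norm at most $2/\alpha$, and $(\hat{\mathscr R}_{OO}+\alpha)^{-1}\mathscr R_{OO}^{1/2}$ has norm at most $\alpha^{-1/2}$. Moreover,

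$$\hat X_M^{(\alpha)}-\tilde X_M^{(\alpha)}=(\Delta_{MO}-\mathscr A^{(\alpha)}\Delta_{OO})(\hat{\mathscr R}_{OO}+\alpha)^{-1}X_O.\tag{6}$$

Given the training data, the expected squared $L^2$ norm of (6) is therefore at most

$$\alpha^{-1}\|\Delta_{MO}-\mathscr A^{(\alpha)}\Delta_{OO}\|_{\rm HS}^2\le C\alpha^{-2}\|\Delta\|_{\rm HS}^2.$$

Consequently

$$\|\hat X_M^{(\alpha)}-\tilde X_M^{(\alpha)}\|=O_P(n^{-1/2}\alpha^{-1}).\tag{7}$$

The smoother $\mathscr S_\alpha=(\mathscr T^*\mathscr T+\alpha)^{-1}\mathscr T^*$ has norm at most $\alpha^{-1/2}$ from $L^2(M)$ to $H$. The operators $\mathscr S_\alpha\mathscr T$ are contractions on $H$, and they converge strongly to the identity because $\mathscr T$ is injective. Hence

$$\|\mathscr S_\alpha\hat X_M^{(\alpha)}-\tilde X_M\|_H\le O_P(n^{-1/2}\alpha^{-3/2})+\|\tilde X_M^{(\alpha)}-\tilde X_M\|_H+\|(\mathscr S_\alpha\mathscr T-1)\tilde X_M\|_H.$$

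All three terms tend to zero in probability. Since $H\hookrightarrow F$, this proves (a).

**Step 2: two processes with the same covariance.** From now on there is no intermediate Hilbert space. Rescale the norm of $F$ so that $\|\cdot\|_F\le\|\cdot\|_B$.

The inclusion $B\to F$ does not factor through a Hilbert space. Indeed, suppose it were a product $\mathscr V\mathscr U$ of bounded operators with a Hilbert space in the middle. Passing to the orthogonal complement of the null space of $\mathscr V$ makes $\mathscr V$ injective. Its range, with the transported norm, would then be intermediate. The restriction of the inclusion to $B_0=\{x\in B:x(0)=x(1)=0\}$ does not factor either, because $B_0$ is closed and has codimension at most two.

We use the following criterion (Lindenstrauss and Pełczyński, 1968; Kwapień, 1972; see Pisier, 1986, Theorem 2.4). A bounded operator $\mathscr J$ between real Banach spaces factors through a Hilbert space if and only if there is a constant $C$ such that

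$$\sum_i\Big\|\sum_ja_{ij}\mathscr Jx_j\Big\|^2\le C\sum_j\|x_j\|^2$$

for all finite sequences $(x_j)$ and all orthogonal matrices $(a_{ij})$.

For every $K>0$ we can therefore find $x_j\in B_0$ and $z_i=\sum_ja_{ij}x_j$, with $(a_{ij})$ orthogonal, such that

$$\sum_j\|x_j\|_B^2=1,\qquad\kappa^2:=\sum_i\|z_i\|_F^2\ge K^2.$$

Let $f=\pm x_j/\|x_j\|_B$ with probability $\|x_j\|_B^2$, and let $g=\pm\kappa z_i/\|z_i\|_F$ with probability $\|z_i\|_F^2/\kappa^2$. In both cases the sign is fair and independent. Then $\|f\|_B=1$ and $\|g\|_F=\kappa$ surely, while

$$\mathbb E\{f(s)f(t)\}=\sum_jx_j(s)x_j(t)=\sum_iz_i(s)z_i(t)=\mathbb E\{g(s)g(t)\}.$$

After rescaling, we obtain mutually independent symmetric random functions $f_1,g_1,f_2,g_2,\dots$, each with finitely many values in $B_0$. The functions $f_k$ and $g_k$ have the same covariance, and

$$\|f_k\|_B=2^{-k},\qquad\|g_k\|_F\ge2k+3.\tag{8}$$

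Equality of the covariances makes $f_k-g_k$ uncorrelated with $f_k+g_k$. So the best linear predictor of $f_k$ from $f_k+g_k$ is $(f_k+g_k)/2$. In all the laws below, $X_M=\sum_kf_k$. This belongs to the unit ball of $B_0$.

**Step 3: encoding variables in the observed part.** Let $Y_1,Y_2,\dots$ be centred real variables with $|Y_\nu|\le b_\nu$ for constants $b_\nu$. Take nonzero smooth functions $\psi_\nu$ with disjoint supports inside a compact subinterval of the interior of $O$. Scale them so that $b_\nu\|\psi_\nu^{(r)}\|_\infty\le2^{-\nu}$ for $0\le r\le\nu$, and put

$$X_O=\sum_\nu Y_\nu\psi_\nu.$$

Each derivative of $X_O$ is bounded by a constant. The whole curve is continuous because $X_M\in B_0$, so its law is in $\mathcal P_0(B)$. Since $\langle X_O,\psi_\nu\rangle=\|\psi_\nu\|^2Y_\nu$, the space $\mathcal L$ is exactly the closed span of the $Y_\nu$.

To *encode* countably many centred random vectors, each with finitely many values, we apply this construction to their coordinates. The encoding map depends only on the sets of possible values, and not on the joint law.

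**Step 4: proof of (b).** Encode $f_k+g_k$ for all $k$. Since $\mathbb E\|g_k\|^2=\mathbb E\|f_k\|^2\le C4^{-k}$, the series $G=\sum_kg_k$ converges in $L^2(M)$, both almost surely and in mean square. Step 2 and independence give $\tilde X_M=(X_M+G)/2$.

By symmetry, $G$ and $2g_k-G$ have the same law. Also $2\|g_k\|_F\le\|G\|_F+\|2g_k-G\|_F$. Hence $P(\|G\|_F\ge2k+3)\ge1/2$ for all $k$, so $P(G\notin F)\ge1/2$. Each $g_k$ lies in $F$, so $\{G\notin F\}$ is a tail event and has probability one. Thus $\|\tilde X_M-X_M\|_F=\infty$ almost surely.

For each $K$ the set $\{y:\|y\|_F>K\}$ is open in $L^2(M)$. For an $L^2$-optimal method, the portmanteau theorem then gives $P(\|\hat X_n-X_M\|_F>K)\to1$.

**Step 5: proof of (c).** We hide the informative variables among so many uninformative ones that a method can find them only one stage at a time.

Put $V_k=(f_{k-1},f_k+g_k)$, with $f_0=0$. Let $(V_{kl})_{k,l\ge1}$ be an array of independent variables, independent of all $f_j,g_j$, with $V_{kl}$ distributed as $V_k$. For a sequence $\ell=(\ell_k)$ in $\mathbb N\cup\{\infty\}$, replace the entry $V_{k\ell_k}$ by $V_k$ whenever $\ell_k<\infty$. Encode the resulting array, using the same map for all $\ell$. Write $P_\ell$ for probabilities under this law.

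If every $\ell_k$ is finite, all the $f_k$ are encoded and $\tilde X_M=X_M$. Now put $\ell|k=(\ell_1,\dots,\ell_k,\infty,\infty,\dots)$, with the first $k$ entries finite. Under $P_{\ell|k}$,

$$\tilde X_M=\sum_{j<k}f_j+\tfrac12(f_k+g_k),$$

because the residual $\frac12(f_k-g_k)+\sum_{j>k}f_j$ is uncorrelated with every encoded variable. This reconstruction takes finitely many values in $B$, and its $F$ norm exceeds $k$ by (8). The hypothesis on the method and lower semicontinuity give $P_{\ell|k}(\|\hat X_n\|_F\le k)\to0$ as $n\to\infty$.

Let $\pi_j$ be the smallest positive point probability of $V_j$. Start with $r_1=1$ and $n_0=0$. Given $r_1,\dots,r_k$, choose $n_k>n_{k-1}$ so that

$$P_{\ell|k}(\|\hat X_{n_k}\|_F\le k)\le2^{-k}\quad\text{whenever }\ell_1\le r_1,\dots,\ell_k\le r_k.\tag{9}$$

This is possible because only finitely many laws are involved. Then choose an integer $r_{k+1}\ge4^{k+1}\pi_{k+1}^{-(n_k+1)}$. Finally, draw the $\ell_j$ independently and uniformly from $\{1,\dots,r_j\}$.

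Fix $k$ and $\ell_1,\dots,\ell_k$. We compare two joint laws of the $n_k$ training curves and the new curve. The first is given by $P_{\ell|k}$, and the second by $P_\ell$ averaged over $(\ell_j)_{j>k}$. Condition on all the variables $f_j,g_j$ of these $n_k+1$ curves, which have the same distribution under both laws. The rows of the arrays, each collected across the curves, are then independent under both laws. The first $k$ rows have the same distribution under both.

For a row $j>k$, let $\zeta_l$ list the entries at position $(j,l)$ across the curves, and let $v$ list their values of $V_j$. Under the first law the $\zeta_l$ are independent and identically distributed, with $p:=P(\zeta_l=v)\ge\pi_j^{n_k+1}$. The density of the row under the second law with respect to the first is

$$\frac1{r_jp}\sum_{l=1}^{r_j}1_{[\zeta_l=v]}.$$

It has mean one. Since $n_k\le n_{j-1}$, its variance is at most $(r_jp)^{-1}\le4^{-j}$. The total variation distance for this row is thus at most $2^{-j}$. Summing over $j>k$ and removing the conditioning, the two laws of the complete curves are at distance at most $2^{-k}$. Independent observation sets and randomization do not increase this distance.

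By (9), the average of $P_\ell(\|\hat X_{n_k}\|_F\le k)$ over $\ell$ is at most $2^{1-k}$. Hence some sequence $\ell$ with finite entries satisfies

$$\sum_kP_\ell(\|\hat X_{n_k}\|_F\le k)<\infty.$$

The Borel–Cantelli lemma and $\|X_M\|_F\le1$ complete the proof. $\square$

Taking $H=L^2(M)$ in (5) and (7) shows that the ridge method is $L^2$-optimal at all these laws, so (b) and (c) apply to it. Part (c) shows that the obstruction remains if one assumes that $\tilde X_M$ is bounded in $B$ by an unknown constant. Its proof combines the usual second moment bound for a mixture (see Ingster and Suslina, 2003) with a construction over successive sample sizes, in the spirit of Devroye (1982).

The theorem concerns methods that aim at the optimal *linear* reconstruction. It does not limit the accuracy of a nonlinear predictor with a different target.

## 3 Uniform reconstruction and other norms

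Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0<\omega(1)$. The space $C^\omega$ has norm $\|x\|_\infty+\sup_{s\ne t}|x(s)-x(t)|/\omega(|s-t|)$. We write $C^\beta$ when $\omega(r)=r^\beta$, $0<\beta\le1$.

**Corollary 1.** *In the setting of Theorem 1, call $(B,F)$ attainable if some method is $F$-optimal at every law in $\mathcal P(B)$.*

*(i) The pair $(C^\omega,L^\infty)$ is attainable if and only if*

$$\int_0^1\omega(r)\,r^{-3/2}\,dr<\infty.\tag{10}$$

*(ii) For $2<q\le\infty$, the pair $(C^\beta,L^q)$ is attainable if and only if $\beta>1/2-1/q$.*

*(iii) If the norm of $F$ is invariant under shifts modulo one, then $(C[0,1],F)$ is attainable if and only if $F=L^2(M)$ with an equivalent norm.*

*(iv) If $B$ is the space of continuous functions of bounded variation, then $(B,L^\infty)$ is not attainable.*

*In each unattainable case, the conclusions of Theorem 1(b) and (c) hold.*

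The integral (10) is familiar from Bernstein's theorem on absolutely convergent Fourier series (Kahane, 1970) and from the sample continuity of square integrable processes (Hahn and Klass, 1977). The polynomials below are those used to show that Bernstein's theorem is sharp. For $(C^\beta,L^\infty)$ with $\beta\ne1/2$, Schölpple and Steinwart (2024) determined whether an intermediate Hilbert space exists.

*Proof.* By Theorem 1 it suffices to decide whether an intermediate space exists.

**Existence.** Condition (10) is equivalent to $\sum_{j\ge0}b_j<\infty$, where $b_j=2^{j/2}\omega(2^{-j})$. For $j\ge0$ and $0\le k<2^j$, consider the Faber–Schauder coefficients

$$d_{jk}(x)=x\{(k+\tfrac12)2^{-j}\}-\tfrac12\big[x(k2^{-j})+x\{(k+1)2^{-j}\}\big].$$

Let $H$ consist of the continuous functions for which

$$\|x\|_H^2=x(0)^2+x(1)^2+\sum_jb_j^{-1}\sum_kd_{jk}(x)^2<\infty.$$

The Faber–Schauder expansion and the Cauchy–Schwarz inequality give

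$$\|x\|_\infty\le\max\{|x(0)|,|x(1)|\}+\sum_j\max_k|d_{jk}(x)|\le\Big(1+\sum_jb_j\Big)^{1/2}\|x\|_H.$$

So $H$ is isometric to a weighted $\ell^2$ space, and $H\hookrightarrow C[0,1]$. Also $|d_{jk}(x)|\le\omega(2^{-j})\|x\|_{C^\omega}$, which gives $\|x\|_H^2\le(2+\sum_jb_j)\|x\|_{C^\omega}^2$. Thus $H$ is intermediate in (i).

In (ii), the case $q=\infty$ is part of (i). For $q<\infty$, take the fractional Sobolev space $W^{s,2}$ with $1/2-1/q<s<\min(\beta,1/2)$. It contains $C^\beta$ and embeds in $L^q$ (Di Nezza et al., 2012, Theorem 6.7). In (iii), take $H=L^2(M)$.

**Non-existence.** Suppose that $H$ is intermediate. Let $f,g$ be bounded random elements of a finite-dimensional subspace of $B$ with $\mathbb E\{f(s)f(t)\}=\mathbb E\{g(s)g(t)\}$. Every quadratic form on that subspace has the same mean at $f$ and $g$, so

$$\mathbb E\|g\|_F^2\le C\,\mathbb E\|g\|_H^2=C\,\mathbb E\|f\|_H^2\le C\,\mathbb E\|f\|_B^2.\tag{11}$$

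The constants depend only on the two inclusions. Below, $\tau$ is uniform on $[0,1]$.

For (iii), take a trigonometric polynomial $h(t)=a_0+\sqrt2\sum_{k\ge1}a_k\cos(2\pi kt+\theta_k)$ with $\|h\|=1$. Let $K$ be independent of $\tau$ with $P(K=k)=a_k^2$. The processes $f(t)=\sqrt2\cos\{2\pi(Kt+\tau)\}$ and $g(t)=h(t-\tau)$ have the same second moments. By (11) and shift invariance, $\|h\|_F\le C$. Density and lower semicontinuity then give $\|\cdot\|_F\le C\|\cdot\|$ on all of $L^2(M)$.

For the other parts, take a polynomial $h(t)=\sum_{k\ge1}a_k\cos(2\pi kt+\theta_k)$ with $a_k\ge0$, and put $h^*(t)=\sum_ka_k\cos(2\pi kt)$. Applying (11) to $h(\cdot-\tau)$ and $h^*(\cdot-\tau)$, with $F=L^q$, gives

$$\|h^*\|_{L^q}\le C\sup_s\|h(\cdot-s)\|_B.\tag{12}$$

For (iv), let $h(t)=\sum_{k\le J}(1-k/J)k^{-1}\sin(2\pi kt)$. This is a Fejér mean of the sawtooth function, so its supremum and its variation over a period are bounded uniformly in $J$. But $h^*(0)\ge\log J-1$, contradicting (12).

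For (i) and (ii), the Rudin–Shapiro construction (Rudin, 1959) provides polynomials

$$p_j(t)=\sum_{2^j\le k<2^{j+1}}\pm\cos(2\pi kt),\qquad\|p_j\|_\infty\le2^{(j+1)/2}.$$

Put $h=\sum_{j=0}^Jc_j2^{-j/2}p_j$ with $c_j\ge0$. Bernstein's inequality for derivatives yields

$$\|h\|_\infty\le C\sum_jc_j,\qquad|h(s)-h(t)|\le C\sum_jc_j\min(1,2^j|s-t|).\tag{13}$$

In (i), interpolate $\omega$ linearly between the points $0,2^{-J},2^{-J+1},\dots,1$. The interpolant is concave, nondecreasing and at most $\omega$. It therefore has the form $\sum_{j\le J}c_j\min(1,2^jr)$ with $c_j\ge0$. For these $c_j$, (13) bounds the right side of (12) uniformly in $J$. Hence

$$\sum_{i\le J}b_i=\sum_{j\le J}c_j2^{j/2}\sum_{i\le J}2^{-|i-j|/2}\le6h^*(0)\le C,$$

which proves (10).

In (ii) with $q<\infty$, it suffices to exclude $\beta=1/2-1/q$. Take $c_j=2^{-j\beta}$. By (13), the shifts of $h$ are bounded in $C^\beta$ uniformly in $J$. By (12) and Fatou's lemma, the $L^2$ limit of $h^*$ as $J\to\infty$ belongs to $L^q$. Its cosine coefficients $a_k$ decrease to zero and satisfy $a_k\ge k^{-1+1/q}$. A cosine series with coefficients decreasing to zero is in $L^q$ only if $\sum_kk^{q-2}a_k^q<\infty$, by a theorem of Hardy and Littlewood (Zygmund, 2002, Chapter XII, Section 6). Here this sum is at least $\sum_k1/k$, a contradiction. $\square$

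For the supremum norm, the smoothing step can be dropped under two additional conditions.

**Theorem 2.** *Assume (3) and (10). Suppose that each $O_i$ is a union of at most $D$ intervals, for a constant $D$, and that $\|X_M\|_{C^\omega}\le L$ with $\mathbb EL^4<\infty$. If $\alpha_n\to0$ and $n\alpha_n^3\to\infty$, then $\tilde X_M$ has a continuous version, for which*

$$\sup_{u\in M}|\hat X_M^{(\alpha_n)}(u)-\tilde X_M(u)|\to0\quad\text{in probability.}$$

*Proof.* Let $H\hookrightarrow C[0,1]$ be the space constructed for Corollary 1(i). Theorem 1(a) gives the continuous version, and (5) shows that the regularization error vanishes uniformly. Put

$$\varepsilon_n^2=\sup_{u\in M}\int_O\{\hat\rho(u,t)-\rho(u,t)\}^2dt.$$

Identity (6) holds at each $u$. Together with (4), it gives, with probability tending to one,

$$\sup_{u\in M}|\hat X_M^{(\alpha_n)}(u)-\tilde X_M^{(\alpha_n)}(u)|\le\big(\varepsilon_n+C\alpha_n^{-1/2}\|\Delta\|_{\rm HS}\big)\,2\alpha_n^{-1}\|X_O\|.$$

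It therefore suffices to prove $\varepsilon_n=O_P(n^{-1/2})$.

We first bound the denominators. By (3), $\mathbb EN(s,t)\ge n\delta/2$ for all $s,t$ once $n$ is large. The observation sets have at most $2Dn$ endpoints in total. So the vector $(O_i(s)O_i(t))_{i\le n}$ takes at most $(4Dn+1)^2$ values as $(s,t)$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\sup_{s,t}|N(s,t)-\mathbb EN(s,t)|=O\{(n\log n)^{1/2}\}.$$

Thus $\inf_{s,t}N(s,t)\ge n\delta/4$ with probability tending to one. Condition on observation sets with this property.

Next, independent centred random elements $Z_i$ of $H$ satisfy

$$\mathbb E\sup_{u\in M}\Big|\sum_{i\le n}O_i(u)Z_i(u)\Big|^2\le CD^2\sum_{i\le n}\mathbb E\|Z_i\|_H^2.\tag{14}$$

To see this, write $O_i(u)=\sum_{l=1}^{2D}(-1)^{l+1}1_{[u\in G_{il}]}$, where each $G_{il}$ is a right half-line or is empty. For fixed $l$ these sets are nested. Hence the sets $\{i:u\in G_{il}\}$ are initial segments of one ordering of the indices. The corresponding supremum is at most $C$ times the largest $H$ norm of a partial sum in this ordering. Doob's inequality now gives (14).

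Finally, decompose

$$\hat\rho(u,t)-\rho(u,t)=\frac{\sum_iO_i(u)O_i(t)\{X_i(u)X_i(t)-\rho(u,t)\}}{N(u,t)}-\bar X_{ut}(u)\bar X_{ut}(t),$$

where $\bar X_{ut}$ is the mean of the curves observed at both points. Apply (14) with $Z_i=O_i(t)\{X_i(t)X_{iM}-\rho(\cdot,t)\}$ and integrate over $t$. Since $\mathbb E(\|X_O\|^2\|X_M\|_H^2)<\infty$, the first term contributes $O_P(n^{-1/2})$ to $\varepsilon_n$.

In the second term, $|\bar X_{ut}(u)|\le4(n\delta)^{-1}\sum_i\|X_{iM}\|_\infty=O_P(1)$ uniformly in $u,t$. Applying (14) to the constant functions $Z_i=O_i(t)X_i(t)$ gives $\int_O\sup_u\bar X_{ut}(t)^2dt=O_P(n^{-1})$. This proves the required bound. $\square$

## 4 Explicit illustration

The mechanism of Step 2 can be seen in closed form. Let $\mathcal I=[-1,1]$ and $O=[-1,0]$. Take independent centred processes $f,g$ on $[0,1]$ with the same continuous covariance, and a deterministic weight $a$. Set

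$$X(u)=a(u)f(u),\qquad X(-u)=\int_0^u\{f(s)+g(s)\}\,ds,\qquad0\le u\le1.$$

The process $f+g$ is recovered from $X_O$ by mean square differentiation, and $f-g$ is uncorrelated with it. Therefore $\tilde X_M=a(f+g)/2$. In all three cases below, $X$ satisfies the assumptions of Kraus and Stefanucci (2020).

**Case 1 (jumps).** Let $a=1$, let $f$ be Brownian motion and let $g$ be a compensated Poisson process of unit rate. The missing part is Brownian motion, yet its optimal reconstruction has a jump of size $1/2$ with probability $1-e^{-1}$. On this event every continuous reconstruction is at supremum distance at least $1/4$ from it.

**Case 2 (a pole at the critical Hölder order).** The Hardy–Littlewood series

$$h(t)=\sum_{k\ge1}k^{-1}\cos(2\pi kt+k\log k)$$

is Hölder continuous of order $1/2$ (Zygmund, 2002, Chapter V, Section 4). Removing the phases gives $h^*(t)=-\log|2\sin\pi t|$. Let $a(u)=u$, $f=h(\cdot-\tau)$ and $g=h^*(\cdot-\tau')$, with $\tau,\tau'$ independent and uniform on $[0,1]$. All trajectories of $X$ lie in a fixed ball of the Hölder space of order $1/2$ on $\mathcal I$. Nevertheless

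$$\tilde X_M(u)=\tfrac u2\big\{h(u-\tau)-\log|2\sin\pi(u-\tau')|\big\}$$

has a pole almost surely.

**Case 3 (no limit at the last observed point).** Let $a=1$ and let $\Lambda_k$ be the tent of height one on $[1/(k+1),1/k]$. Take fair signs $\sigma_k,\sigma_k'$ and Bernoulli variables $\eta_k$ with mean $1/k$, all independent. Set

$$f=\sum_kk^{-1/4}\sigma_k\Lambda_k,\qquad g=\sum_kk^{1/4}\sigma_k'\eta_k\Lambda_k.$$

The curves are continuous and uniformly bounded. By the second Borel–Cantelli lemma, $\limsup_{u\downarrow0}|\tilde X_M(u)|=\infty$ almost surely.

Kneip and Liebl (2020, Section 2.3) observe that the optimal reconstruction is continuous and joins the observed part. These examples show that this holds in mean square but can fail pathwise without further smoothness. Evaluating Case 3 at the peaks of the tents gives uniformly bounded variables that tend to zero, while their best linear predictors are almost surely unbounded. This answers in the negative the dominated convergence question in Remark 4.6 of the arXiv version of Klebanov et al. (2021).

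In Cases 2 and 3, the last argument of Step 4 shows that every $L^2$-optimal method has supremum error tending to infinity in probability. Any simultaneous band centred at such a reconstruction, with maximal width bounded in probability, therefore has coverage tending to zero, although one fixed band contains every curve.

## References

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4(2):154–157.

Di Nezza, E., Palatucci, G., and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bulletin des Sciences Mathématiques*, 136(5):521–573.

Hahn, M. G. and Klass, M. J. (1977). Sample-continuity of square-integrable processes. *The Annals of Probability*, 5(3):361–370.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

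Kahane, J.-P. (1970). *Séries de Fourier absolument convergentes*. Springer.

Klebanov, I., Sprungk, B., and Sullivan, T. J. (2021). The linear conditional expectation in Hilbert space. *Bernoulli*, 27(4):2267–2299. arXiv:2008.12070.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics*, 48(3):1692–1717.

Kraus, D. (2015). Components and completion of partially observed functional data. *Journal of the Royal Statistical Society, Series B*, 77(4):777–801.

Kraus, D. and Stefanucci, M. (2020). Ridge reconstruction of partially observed functional data is asymptotically optimal. *Statistics & Probability Letters*, 165:108813.

Kwapień, S. (1972). On operators factorizable through $L_p$ space. *Mémoires de la Société Mathématique de France*, 31–32:215–225.

Lindenstrauss, J. and Pełczyński, A. (1968). Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Mathematica*, 29:275–326.

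Ofner, M. and Hörmann, S. (2024). Covariate-informed reconstruction of partially observed functional data via factor models. arXiv:2305.13152.

Pisier, G. (1986). *Factorization of Linear Operators and Geometry of Banach Spaces*. American Mathematical Society.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society*, 10:855–859.

Ruiz-Medina, M. D. and Álvarez-Liébana, J. (2019). Strongly consistent autoregressive predictors in abstract Banach spaces. *Journal of Multivariate Analysis*, 170:186–201.

Schölpple, M. and Steinwart, I. (2024). Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.

Zygmund, A. (2002). *Trigonometric Series*, third edition. Cambridge University Press.
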